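\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\hS}{\hat S}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Number of Auxiliary Variables in Semidefinite\\
Representations of Compact Uncoupled Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
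Consider a set in $\re^n$ defined by any finite number of inequalities, each bounding a sum of univariate convex polynomials of degree at most $2d$. The sparse semidefinite representation of Helton and Nie uses $n(2d-1)$ auxiliary variables for such a set. We study how far this count can be lowered. For large $d$ and $n\ge d^2$, some compact sets of this kind need $\Omega(n\sqrt{d/\log d})$ auxiliary variables in every semidefinite representation, however large its matrices are. Conversely, $12n\lceil\sqrt d\rceil$ auxiliary variables suffice for every compact set of this kind when the matrix size is unrestricted.
\end{abstract}

\section{Introduction}

Most convex sets can enter a semidefinite program (SDP) only with the help of extra variables, if at all. An {\it SDP representation} of $S\subseteq\re^n$ with $k$ {\it auxiliary variables} is a set
\[
\hS=\{(x,w)\in\re^n\times\re^k:\ A(x,w)\succeq0\}
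\]
whose projection to $\re^n$ is $S$. Here $A$ is a {\it pencil}, that is, a real symmetric matrix of affine functions, and $A\succeq0$ is a {\it linear matrix inequality} (LMI). We write $\aux(S)$ for the least possible $k$, with no restriction on the size of $A$.

Helton and Nie \cite{HN10} proved that the moment relaxation of \cite{Las} represents the sets defined by sos-concave polynomials. In \cite{HN08} they reduced the number of auxiliary variables for polynomials that split over disjoint groups of coordinates. The sparsest case has one coordinate per group:
\begin{equation}\label{eq:S}
S=\Big\{x\in\re^n:\ \sum_{i=1}^n p_{ri}(x_i)\le0,\quad r=1,\dots,m\Big\},
\end{equation}
where each $p_{ri}$ is a convex polynomial of degree at most $2d$. We call such a set {\it uncoupled of degree $2d$}. The representation in \cite[Section 3]{HN08} introduces the moments of orders $2,\dots,2d$ of each coordinate. All $m$ inequalities share these $n(2d-1)$ variables.

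This count looks wasteful. Repeated squaring represents a single inequality $x_1^{2d}\le x_2$ with $O(\log d)$ auxiliary variables. On the other hand, different exponents call for different chains of squarings, and $m$ is arbitrary.

\medskip
\noindent{\bf Question:} {\it How many auxiliary variables per coordinate do uncoupled sets of degree $2d$ need?}
\medskip

Earlier work decides in many cases whether $\aux(S)$ is zero \cite{HV,KuN}, or whether it is finite \cite{HN09,HN10,Sch}. There are also strong lower bounds on the size of the pencil \cite{FS,KL,LRS} and of its diagonal blocks \cite{Ave}. These do not bound $\aux(S)$: polytopes and semidefinite cones need no auxiliary variables. Closest to our question is the work of Wang \cite{Wang}. He proves that $x^q\le t$, for $x\ge0$, takes exactly $\lceil\log_2q\rceil$ inequalities in the restricted model where each one has the form $uv\ge w^2$ for single variables $u,v,w$. Sturm's error bound \cite{Stu} gives a related logarithmic link between orders of contact and facial reduction. We know of no earlier lower bound on $\aux(S)/n$ that grows like a power of $d$.

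For compact sets the answer is $\sqrt d$, up to a factor $O(\sqrt{\log d})$.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $n\ge d^2$, some compact uncoupled set $S\subseteq\re^n$ of degree $2d$, with nonempty interior, has
\[
\aux(S)\ \ge\ c\,n\sqrt{d/\log d}.
\]
\item[(b)] For all $d\ge2$ and $n\ge 1$, every compact uncoupled set $S\subseteq\re^n$ of degree $2d$ has
\[
\aux(S)\ \le\ 12\,n\lceil\sqrt d\rceil .
\]
\end{itemize}
\end{theorem}

The sets in (a) are defined by bounds on the coordinates and inequalities $x_i^{q}\le x_j$. Section~\ref{sec:gen} shows what one such inequality forces on an arbitrary SDP representation. Section~\ref{sec:low} limits how much different inequalities can share, and proves (a). It also gives an explicit set whose bound is weaker by a factor $O(\sqrt{\log d})$. Section~\ref{sec:up} constructs the representation in (b).

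\section{General lower bound}\label{sec:gen}

We use two standard facts. The first is duality. A nonempty set given by an LMI can be described, inside its affine hull $\Lambda$, by a pencil $A$ that is positive definite at some point of $\Lambda$ \cite{RG}. Append the constant $1$ to $A$ as a diagonal block. By strong duality, every affine function that is nonnegative on the set then has the form
\begin{equation}\label{eq:dual}
\langle Z,A\rangle \quad\text{on }\Lambda,\qquad Z\succeq0 .
\end{equation}
We call such a pencil {\it normalized}.

The second fact concerns semialgebraic curves \cite{BCR}. Every semialgebraic curve in $S$ lifts to one in $\hS$. A semialgebraic function $g$ on $(0,1)$ either vanishes near $0$, or satisfies $g(\lambda)\sim c\lambda^e$ as $\lambda\to0$, with $c\neq0$ and $e\in\mathbb Q$. We put $\ord g=\infty$ or $\ord g=e$ accordingly. For a finite family $\Gamma$ of semialgebraic curves $\gamma:(0,1)\to\hS$ and an affine function $f$ on $\re^{n+k}$, let
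\[
\ord_\Gamma f=\min_{\gamma\in\Gamma}\ \ord (f\circ\gamma).
\]
Functions of distinct finite orders are linearly independent.

A finite set $M\supseteq\{0,1\}$ of real numbers is {\it mediated} if every element other than $0$ and $1$ is the midpoint of two distinct elements of $M$. Such a set lies in $[0,1]$.

\begin{lemma}\label{lem:med}
Let $\hS$ be an SDP representation of $S$, and suppose $x_i^q\le x_j$ on $S$, where $q\ge2$ is even. Let $\Gamma$ be a finite family of semialgebraic curves in $\hS$ along which $x_j=O(\lambda)$. Assume that $x_j\sim\lambda$ and $x_i\sim\lambda^{1/q}$ along some $\gamma_0\in\Gamma$. Then there is a mediated set $M\ni 1/q$ such that, for every $e\in M$, some affine function $f$ satisfies
\[
\ord_\Gamma f=\ord (f\circ\gamma_0)=e .
\]
\end{lemma}

The proof rescales the dual certificates until they converge to a sum of squares; compare \cite{BDP,Sch}. Mediated sets and the last step of the proof come from Reznick \cite{Rez}.

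\begin{proof}
Let $A$ be a normalized pencil for $\hS$. For a vector $u$, put $\nu(u)=\frac12\ord_\Gamma(u^TAu)$. Since $A\succeq0$ along the curves, the sets $\{u:\nu(u)\ge s\}$ form a chain of subspaces. After a congruence, each of them is spanned by standard basis vectors. Let $\nu_a$ be the value of $\nu$ on the $a$-th basis vector. Rows and columns with $\nu_a=\infty$ vanish along all the curves near $0$, and we discard them whenever we evaluate there.

Put $D_\lambda=\diag(\lambda^{\nu_a})$. Because $A_{ab}^2\le A_{aa}A_{bb}$ on $\hS$, we have $\ord_\Gamma A_{ab}\ge\nu_a+\nu_b$. Hence the limits
\[
B^\gamma=\lim_{\lambda\to0}D_\lambda^{-1}A(\gamma(\lambda))D_\lambda^{-1}\succeq0
\]
exist. For fixed $\lambda>0$ it follows that
\begin{equation}\label{eq:lim}
D_\eps^{-1}A(\gamma(\eps\lambda))D_\eps^{-1}\ \longrightarrow\ D_\lambda B^\gamma D_\lambda\qquad(\eps\to0).
\end{equation}

The matrices on the right have no common kernel. Indeed, suppose $B^\gamma D_\lambda u=0$ for all $\gamma$ and $\lambda$, and let $u_s$ be the part of $u$ on the indices with $\nu_a=s$. Distinct powers of $\lambda$ are independent, so $B^\gamma u_s=0$ for all $\gamma$. This means $\nu(u_s)>s$, and then $u_s=0$ by the choice of basis. So some finite sum of the matrices $D_\lambda B^\gamma D_\lambda$ is positive definite.

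Since $z^q-qz+q-1\ge0$ on $\re$, the function
\[
h_\eps=\eps^{-1}x_j-q\,\eps^{-1/q}x_i+q-1
\]
is nonnegative on $\hS$. Write $h_\eps=\langle Z_\eps,A\rangle$ as in \eqref{eq:dual}. Along every curve we have $x_j=O(\lambda)$, and hence $x_i=O(\lambda^{1/q})$. So $h_\eps(\gamma(\eps\lambda))$ stays bounded as $\eps\to0$. By \eqref{eq:lim} and the previous paragraph, the matrices $D_\eps Z_\eps D_\eps\succeq0$ stay bounded. Let $Z$ be a limit point. Evaluating along $\gamma_0$ gives
\begin{equation}\label{eq:gram}
\lambda-q\lambda^{1/q}+q-1=\sum_{a,b}Z_{ab}B^{\gamma_0}_{ab}\lambda^{\nu_a+\nu_b}
=\sum_{s,t}H_{st}\lambda^{s+t}\qquad(\lambda>0).
\end{equation}
Here $s,t$ run over the distinct values of the $\nu_a$, and $H_{st}$ collects the terms with $\nu_a=s$ and $\nu_b=t$. The Schur product theorem shows that $H\succeq0$.

Let $M=\{0,1\}\cup\{s+t:H_{st}<0\}$. By \eqref{eq:gram}, $1/q\in M$. Suppose $H_{st}<0$. Then $s\ne t$ and $H_{ss}>0$. Unless $2s\in\{0,1\}$, the coefficient of $\lambda^{2s}$ in \eqref{eq:gram} is not positive, so a negative entry of $H$ contributes to it. Thus $2s\in M$, and likewise $2t\in M$. So $M$ is mediated.

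If $H_{st}<0$, then $B^{\gamma_0}_{ab}\ne0$ for some $a,b$ with $\nu_a+\nu_b=s+t$, and we take $f=A_{ab}$. For $e=0$ and $e=1$ we take $f=1$ and $f=x_j$.
\end{proof}

\begin{example}
Consider the set given by the single inequality
\[
x_1^{2d_1}+\dots+x_{n-1}^{2d_{n-1}}+x_n^2\le x_n .
\]
For $i<n$, take the curve with $x_n=\lambda$, $x_i=(\lambda-\lambda^2)^{1/(2d_i)}$ and all other coordinates zero. Let $\Gamma$ consist of lifts of these curves. The union of the sets given by Lemma~\ref{lem:med} is mediated and contains every $1/(2d_i)$. It has at most $n+k+1$ elements, since they are all values of $\ord_\Gamma$.

The midpoint equations of a mediated set with $h+2$ elements form an integer linear system with determinant between $1$ and $2^h$ \cite[proof of Theorem 11]{Wang}. This determinant is a common denominator of the elements. Hence
\[
\aux(S)\ \ge\ \log_2\lcm(d_1,\dots,d_{n-1})-n+2 .
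\]
If the $d_i$ are the primes up to $d$, the right side is $(\log_2\mathrm e-o(1))\,d$. It is still only $O(\log d)$ per coordinate.
\end{example}

\section{Sparse lower bound}\label{sec:low}

Let $G$ be a bipartite graph on $\{1,\dots,n\}=\cI\sqcup\cJ$ without isolated vertices. We write $i\sim j$ if $i\in\cI$ and $j\in\cJ$ are adjacent. Give each edge a label $d_{ij}\in\{1,\dots,d\}$, and put
\[
S_G=\{x\in\re^n:\ x_i^{2d_{ij}}\le x_j\le1\ \text{ whenever } i\sim j\}.
\]
This set is compact, has nonempty interior, and is uncoupled of degree $2d$.

Lemma~\ref{lem:med} attaches affine functions to every edge. When $G$ has no $4$-cycles, we will charge these functions to the vertices, losing only a constant factor. The tool is the following lemma. Its proof adapts the scaling method for design matrices of \cite{BDWY,DSW}, which was extended to block matrices in \cite{DGOS}.

\begin{lemma}\label{lem:rank}
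Suppose $G$ has no $4$-cycles. Let $T:\bigoplus_{j\in\cJ}V_j\to\bigoplus_{i\in\cI}U_i$ be a linear map of finite-dimensional real spaces whose block $T_{ij}$ is zero unless $i\sim j$. Then there are subspaces $V_j'\subseteq V_j$ and $U_i'\subseteq U_i$ such that $T_{ij}V_j'\subseteq U_i'$ for all $i,j$ and
\[
\sum_j\codim V_j'+\sum_i\dim U_i'\ \le\ 4\rank T .
\]
\end{lemma}

\begin{proof}
Fix bases and a number $\mu>0$. On positive definite matrices $P_j$ and $Q_i$, the function
\[
\mu\sum_{i,j}\tr(Q_iT_{ij}P_jT_{ij}^T)+\sum_j(\tr P_j-\log\det P_j)+\sum_i(\tr Q_i-\log\det Q_i)
\]
has compact sublevel sets. Take a minimizer and set $B_{ij}=\sqrt\mu\,Q_i^{1/2}T_{ij}P_j^{1/2}$. The first order conditions read
\[
\sum_iB_{ij}^TB_{ij}=I-P_j,\qquad \sum_jB_{ij}B_{ij}^T=I-Q_i .
\]
In particular $P_j\preceq I$ and $Q_i\preceq I$. The block matrix $B$ has the same rank as $T$, and
\[
\tau:=\tr B^TB=\sum_j\tr(I-P_j)=\sum_i\tr(I-Q_i).
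\]
For $j\ne j'$, the block $\sum_iB_{ij}^TB_{ij'}$ of $B^TB$ has at most one nonzero term, because $G$ has no $4$-cycles. Therefore
\[
\|B^TB\|_F^2\le\sum_j\|I-P_j\|_F^2+\sum_i\sum_{j,j'}\|B_{ij}^TB_{ij'}\|_F^2
=\sum_j\|I-P_j\|_F^2+\sum_i\|I-Q_i\|_F^2\le2\tau .
\]
Cauchy--Schwarz gives $\tau^2\le\rank T\cdot\|B^TB\|_F^2$, so $\tau\le2\rank T$.

Now let $\mu\to\infty$ along a sequence on which all $P_j$ and $Q_i$ converge. Since $B$ stays bounded, the limits satisfy $Q_iT_{ij}P_j=0$. Let $V_j'$ be the range of $P_j$ and $U_i'$ the kernel of $Q_i$. Then $\codim V_j'\le\tr(I-P_j)$ and $\dim U_i'\le\tr(I-Q_i)$, and the bound follows.
\end{proof}

We can now turn an SDP representation into an arithmetic object. For sets $R,R'$ of positive numbers, write $R/R'=\{r/r':r\in R,\ r'\in R'\}$.

\begin{theorem}\label{thm:ratio}
Suppose $G$ has no $4$-cycles and $S_G$ has an SDP representation with $k$ auxiliary variables. Then there are finite sets $R_1,\dots,R_n$ of positive rationals such that
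\[
d_{ij}\in R_i/R_j\ \text{ whenever } i\sim j,
\qquad\text{and}\qquad
\sum_{v=1}^n|R_v|^{1/2}\le 6n+4k+4 .
\]
\end{theorem}

\begin{proof}
Write $q_{ij}=2d_{ij}$. For $i\in\cI$, consider the curve in $S_G$ on which $x_i=\lambda$, $x_j=\lambda^{q_{ij}}$ for the neighbors $j$ of $i$, and all other coordinates vanish. Fix a semialgebraic lift $\gamma_i$ to $\hS$. For an affine function $f$ on $\re^{n+k}$, let $f_i$ be the germ of $f\circ\gamma_i$ at $0$. Define
\[
U_i=\{f_i: f\text{ affine}\},\qquad
V_j=\{f\text{ affine}: f_i=0\text{ for all }i\not\sim j\},\qquad
T_{ij}f=f_i .
\]
The map $T$ first adds its arguments and then takes germs. So it factors through the space of affine functions, and $\rank T\le n+k+1$. Take $U_i'$ and $V_j'$ from Lemma~\ref{lem:rank}.

Let $C_i$ be the set of orders of the nonzero germs in $U_i'$. Then $|C_i|\le\dim U_i'$. For $f\in V_j$ put
\[
o_j(f)=\min_{i:\,i\sim j}\ \frac{\ord f_i}{q_{ij}} .
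\]
Let $C_j$ be the set of rationals $e$ for which the subspaces $\{o_j\ge e\}$ and $\{o_j>e\}$ have different images in $V_j/V_j'$. Then $|C_j|\le\codim V_j'$. Finally, add $0$ and $1$ to all these sets. We obtain
\[
\sum_v|C_v|\le4(n+k+1)+2n .
\]

Fix an edge $i\sim j$ and let $q=q_{ij}$. We claim that some mediated set $M\ni1/q$ satisfies
\begin{equation}\label{eq:cover}
M\subseteq q^{-1}C_i\ \cup\ C_j .
\end{equation}
Let $\Gamma$ consist of the curves $\lambda\mapsto\gamma_{i'}(\lambda^{1/q_{i'j}})$ for $i'\sim j$, together with finitely many constant curves in $\Phi=\hS\cap\{x_j=0\}$ whose values affinely span $\Phi$. Let $\gamma_0$ be the curve with $i'=i$, and take $M$ from Lemma~\ref{lem:med}.

Let $e\in M$ be positive, with its function $f$. Since $\ord_\Gamma f>0$, the function $f$ vanishes on the constant curves, and hence on $\Phi$. The curves $\gamma_{i'}$ with $i'\not\sim j$ lie in $\Phi$. Thus $f\in V_j$, $o_j(f)=e$ and $\ord f_i=qe$. If $e\notin C_j$, then $f=f'+f''$ with $f'\in V_j'$ and $o_j(f'')>e$. In that case $f_i'\in U_i'$ has order $qe$, so $qe\in C_i$. This proves \eqref{eq:cover}.

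Let $R_i$ consist of the positive numbers $2a-b$ with $a,b\in C_i$. Let $R_j$ consist of the positive numbers $a+b$ with $a,b\in C_j$. Then $|R_v|\le|C_v|^2$, which gives the stated inequality. Note that $R_i$ contains the positive elements of $C_i$.

It remains to show $d_{ij}\in R_i/R_j$. The set $M\cap q^{-1}C_i$ contains $1/q$. Let $e$ be its largest element. If $e=1$, then $q\in R_i$ and $2\in R_j$, and we are done. Otherwise $2e=e'+e''$ with $e'<e<e''$ in $M$, and $e''\in C_j$ by \eqref{eq:cover}. Now use
\[
d_{ij}=\frac{qe}{e'+e''}\quad\text{if }e'\in C_j,
\qquad\qquad
d_{ij}=\frac{2qe-qe'}{e''+e''}\quad\text{if }e'\in q^{-1}C_i .\qedhere
\]
\end{proof}

Next we choose the graph and its labels. For a prime $\ell$, let $G_\ell$ be the incidence graph of the points and the nonvertical lines of $\mathbb F_\ell^2$. It is $\ell$-regular, has $2\ell^2$ vertices and $\ell^3$ edges, and has no $4$-cycles. We say that a family $(R_v)$ of sets of positive rationals {\it serves} the edge $i\sim j$ if $d_{ij}\in R_i/R_j$.

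\begin{lemma}\label{lem:label}
Let $d$ be large, let $\ell\in[d/4,d/2]$ be prime, and let $L=\lfloor d/(300\log d)\rfloor$. The edges of $G_\ell$ can be labeled by primes at most $d$ so that every family with all $|R_v|\le L$ serves fewer than half of the edges.
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly among the primes up to $d$. For large $d$ there are at least $8L$ such primes.

First fix a family. For each prime in $R_i/R_j$, join one pair in $R_i\times R_j$ with that quotient. By unique factorization, the resulting bipartite graph has no cycle. So $R_i/R_j$ contains at most $2L$ primes, and each edge is served with probability at most $1/4$. By Hoeffding's inequality, the family serves half or more of the edges with probability at most $\exp(-\ell^3/8)$.

Next we reduce to finitely many families. Regard each $R_v$ as a list of $L$ numbers, with repetitions allowed, so that there are $N=2\ell^2L$ slots in all. Given a labeling and a family, join for each served edge two slots that witness it. In each connected component of this graph, choose a rooted spanning tree and divide all values by the value at the root. Served edges remain served. Each root now has value $1$. Every other value is that of its parent times $p^{\pm1}$, where $p\le d$ is prime and the sign is fixed by the side of the bipartition. So the new family lies in a collection that does not depend on the labeling and has at most
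\[
(Nd+1)^N\le d^{4N}\le\exp(32\ell^3/300)
\]
members. Since $32/300<1/8$, a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\ell$, $L$ and the labels from Lemma~\ref{lem:label}; the prime $\ell$ exists by Bertrand's postulate. Let $G$ be the disjoint union of $\lfloor n/(2\ell^2)\rfloor$ labeled copies of $G_\ell$. It has $n'\ge n/2$ vertices. Put $S=S_G\times[-1,1]^{n-n'}$. A representation of $S$ with $k$ auxiliary variables restricts to one of $S_G$. Theorem~\ref{thm:ratio} then gives a family that serves all edges.

In each copy, the vertices with $|R_v|>L$ meet more than half of the edges. Otherwise, replacing their sets by $\{1\}$ would contradict Lemma~\ref{lem:label}. By regularity, they make up more than a quarter of the vertices. Hence
\[
\tfrac14\,n'\sqrt L\ \le\ 6n'+4k+4 ,
\]
which gives the bound for large $d$.
\end{proof}

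\begin{example}
The labels can be made explicit at a small cost. Let $\ell$ be a large prime, let $\pi_0<\dots<\pi_{\ell-1}$ be the first $\ell$ primes, and put $d=\pi_{\ell-1}$. In $G_\ell$, label the edge between the point $(a,b)$ and a line of slope $s$ by $\pi_{(a+s)\bmod\ell}$. The labels at each vertex are distinct.

We claim that a family with all $|R_v|\le L$ serves at most $N\log_2N$ edges, where $N=2\ell^2L$. Otherwise the graph on the slots has a subgraph of minimum degree $\delta>\log_2N$. Its values form a set $Y$ of at most $N$ rationals. For each $y\in Y$, at least $\delta$ primes $p$ satisfy $yp\in Y$ or $y/p\in Y$. But this property forces $|Y|\ge2^\delta$, by induction on $\delta$. Indeed, fix one of the primes $p$ that occur. The elements of largest and of smallest $p$-adic valuation form two disjoint sets, and each has the property for $\delta-1$.

So we may run the last proof with $L=\lfloor\ell/(13\log_2\ell)\rfloor$. For this explicit set in dimension $n=2\ell^2$ we get
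\[
\aux(S_{G_\ell})=\Omega\big(n\sqrt{\ell/\log\ell}\,\big)=\Omega\big(n\sqrt d/\log d\big).
\]
\end{example}

\section{Sparse SDP representation}\label{sec:up}

The proof of Theorem~\ref{thm:ratio} suggests a construction: write every exponent as $2a-c$, with $a$ and $c$ in a set of $O(\sqrt d)$ numbers. This section carries out that idea for arbitrary convex polynomials.

Call $F:\re^N\to\re\cup\{\infty\}$ an {\it LMI function} if
\[
F(\xi)\le t\iff A(\xi)+tB\succeq0
\]
for some pencil $A$ and some nonzero $B\succeq0$. The first lemma says that sums cost no auxiliary variables. It uses tensor sums, as in \cite{NPS}.

\begin{lemma}\label{lem:sum}
The sum of two LMI functions $F_1,F_2$ is an LMI function.
\end{lemma}

\begin{proof}
After a congruence, the LMI for $F_i\le t$ has the matrix $\left[\begin{smallmatrix}tI+P_i&Q_i\\Q_i^T&R_i\end{smallmatrix}\right]$, with $P_i,Q_i,R_i$ affine in $\xi$. So $F_i$ is finite exactly when $R_i\succeq0$ and the range of $Q_i^T$ lies in that of $R_i$. It is then the largest eigenvalue of $M_i=Q_iR_i^+Q_i^T-P_i$. The largest eigenvalue of $M_1\otimes I+I\otimes M_2$ is $F_1+F_2$. By Schur complements, $F_1+F_2\le t$ is therefore equivalent to
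\[
\begin{bmatrix}
tI+P_1\otimes I+I\otimes P_2&Q_1\otimes I&I\otimes Q_2\\
Q_1^T\otimes I&R_1\otimes I&0\\
I\otimes Q_2^T&0&I\otimes R_2
\end{bmatrix}\succeq0 .\qedhere
\]
\end{proof}

For the rest of this section, let $d\ge2$ and $s=\lceil\sqrt d\rceil$. Put
\[
E=\{1,2,\dots,2s\}\cup\{s,2s,\dots,s^2\},\qquad \omega(x)=(x^e)_{e\in E},
\]
so that $|E|=3s-2$. For $w\in\re^E$, set $w_0=1$ and let $\cL$ be the linear functional with $\cL(x^e)=w_e$.

Given $\delta>0$, let $\cQ_\delta$ be the set of $w\in\re^E$ such that $w_1,w_2,\dots,w_{2s}$ are the first moments of a probability measure on $[0,\delta]$, and $w_s,w_{2s},\dots,w_{s^2}$ are the first moments of a probability measure on $[0,\delta^s]$. This set is given by Hankel LMIs in $w$ alone \cite{KrN}, and it contains $\omega([0,\delta])$. On $\cQ_\delta$, the numbers $w_e^{1/e}$ are nondecreasing in $e\in E$, by H\"older's inequality. Hence, when $w_1>0$,
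\begin{equation}\label{eq:mono}
m_e:=w_e/w_1^e\ \text{ is nondecreasing on }E\cup\{0\},\qquad m_0=m_1=1 .
\end{equation}

Every even $q\in[4,2d]$ can be written as
\begin{equation}\label{eq:ac}
q=2a-c,\qquad a\in E,\qquad c\ge 0,\qquad c+2\le\min(a,2s).
\end{equation}
To see this, let $a$ be the least element of $E$ with $a\ge q/2$. If $q/2\le2s$, then $c=0$. Otherwise $c\le2s-2$ and $a>2s$.

\begin{lemma}\label{lem:local}
Let $p=x^qu(x)$, where $q\in[2,2d]$ is even and $u$ is a polynomial of any degree with $u(0)>0$. For every sufficiently small $\delta>0$, there is an LMI function $F$ on $\re^E$, infinite outside $\cQ_\delta$, such that
\[
F(w)\ge p(w_1)\ \text{ for all }w,\qquad F(\omega(x))=p(x)\ \text{ for }x\in[0,\delta].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sum}, the conclusion is additive in $p$. If $q=2$, write $p=h+x^4\tilde u$ with $\deg h\le4$ and $\tilde u(0)=1$. Then $h$ is convex near $0$. By Jensen's inequality, the restriction of $\cL(h)$ to $\cQ_\delta$ works for $h$. So we may assume $q\ge4$ and use \eqref{eq:ac}.

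Let $v=x(x-1)\cdots(x-\deg u)$. For large $\mu$, both polynomials $u/2\pm\mu v$ have only simple real zeros, and both are positive at $0$. By additivity we may therefore assume that $u$ is nonconstant with only simple real zeros. Then $1/u=\sum_{i=1}^N\alpha_i/g_i$, with constants $\alpha_i$ and linear polynomials $g_i$ satisfying $g_i(0)=1$. Choose $\kappa_i>\alpha_i$, and put $f_i=\kappa_ig_i-\alpha_i$ and $\kappa=\sum_i\kappa_i$. We get
\begin{equation}\label{eq:pf}
\frac1u=\kappa-\sum_{i=1}^N\frac{f_i}{g_i}.
\end{equation}
For small $\delta$, the polynomials $u$, $f_i$ and $g_i$ are positive on $[0,\delta]$. Define $F(w)\le t$ by the conditions $w\in\cQ_\delta$ and
\begin{equation}\label{eq:arrow}
\begin{bmatrix}
\kappa w_c&w_a&\cL(x^cf_1)&\cdots&\cL(x^cf_N)\\
w_a&t&&&\\
\cL(x^cf_1)&&\cL(x^cf_1g_1)&&\\
\vdots&&&\ddots&\\
\cL(x^cf_N)&&&&\cL(x^cf_Ng_N)
\end{bmatrix}\succeq0 .
\end{equation}
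Blank entries are zero. The matrix involves only $t,w_a,w_c,w_{c+1},w_{c+2}$.

Let $w=\omega(x)$ and $t=p(x)$, with $0<x\le\delta$. The diagonal entries after the first are positive, and their Schur complement is $x^c(\kappa-1/u-\sum_if_i/g_i)=0$. So \eqref{eq:arrow} holds. By continuity it also holds for $x=0$.

Conversely, suppose $w\in\cQ_\delta$ and \eqref{eq:arrow} holds. Put $y=w_1$. If $y=0$, then $t\ge0=p(y)$. If $y>0$, define $\eta_0,\eta_1,\eta_2$ by the polynomial identity
\[
u(y)\Big[\kappa-\sum_if_i(x)\Big(\frac2{g_i(y)}-\frac{g_i(x)}{g_i(y)^2}\Big)\Big]=\sum_{j=0}^2\eta_j\,(x/y)^j .
\]
Setting $x=y$ and using \eqref{eq:pf} gives $\eta_0+\eta_1+\eta_2=1$. The coefficients on the left stay bounded as $y\to0$, so $\eta_1,\eta_2\to0$. Thus $\sum_j|\eta_j|\le2$ once $\delta$ is small.

Evaluate the quadratic form in \eqref{eq:arrow} at the vector $(1,-y^a/p(y),-1/g_1(y),\dots,-1/g_N(y))$. Multiplying by $p(y)/y^{2a}=u(y)/y^c$, we obtain
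\[
\frac t{p(y)}\ \ge\ 2m_a-\sum_{j=0}^2\eta_jm_{c+j}
\ =\ 1+2(m_a-1)-\sum_{j=0}^2\eta_j(m_{c+j}-1).
\]
By \eqref{eq:mono} and \eqref{eq:ac}, $0\le m_{c+j}-1\le m_a-1$. So the right side is at least $1$, and $t\ge p(w_1)$.
\end{proof}

The number of short intervals needed to cover a given interval depends on the polynomials. The next lemma lets all of them reuse two sets of variables.

\begin{lemma}\label{lem:glue}
Let $K$ be a compact interval of positive length, and let $\mathcal P$ be a finite set of convex univariate polynomials of degree at most $2d$. There is a map $\Omega:K\to\re^{12s-6}$ such that every $p\in\mathcal P$ has an LMI function $F_p$ with
\[
F_p(x,w)\ge p(x)\quad\text{and}\quad F_p(x,\Omega(x))=p(x)\qquad\text{for all }x\in K,\ w\in\re^{12s-6}.
\]
\end{lemma}

\begin{proof}
For affine $p$ take $F_p=p$. So assume that every $p\in\mathcal P$ is strictly convex. Let $T_y(x)=p(y)+p'(y)(x-y)$ denote its tangent at $y$.

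{\it Step 1: near one point.} Fix $z\in K$. The polynomials $p^\pm(x)=p(z\pm x)-T_z(z\pm x)$ are nonnegative, are nondecreasing for $x\ge0$, and satisfy the hypothesis of Lemma~\ref{lem:local}. Let $F^\pm$ be the resulting functions, with one number $\delta_z$ for all $p\in\mathcal P$. Put
\[
F_z=T_z(x)+F^+(w^+)+F^-(w^-),\qquad\text{where } w_1^-:=w_1^+-(x-z).
\]
This is an LMI function of $x$ and $6s-5$ further variables. Where it is finite, both $w_1^\pm$ are nonnegative, so $w_1^\pm\ge(x-z)_\pm$. Here $(\cdot)_\pm$ denote the positive and negative parts. Hence $F_z\ge p(x)$.

For $|x-z|\le\delta_z$, equality holds at $w^\pm=\omega((x-z)_\pm)$. Call this point $\omega_z(x)\in\re^{6s-5}$. It does not depend on $p$. Its coordinates, together with $1$ and $x$, are linearly independent functions of $x$. So the epigraph of $F_z$ has nonempty interior.

{\it Step 2: the shared variables.} Cut $K$ into consecutive closed intervals $K_1,K_2,\dots$ of equal length $h$, and put $J_j=K_j+[-h/3,h/3]$. By compactness, for small $h$ each $J_j$ lies in some interval $[z_j-\delta_{z_j},z_j+\delta_{z_j}]$. Intervals $J_j$ with indices of equal parity are disjoint.

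For each of the two parities, introduce variables $(w,\tau,\sigma)\in\re^{6s-5}\times\re\times\re$. Define the corresponding part of $\Omega(x)$ to be $(\omega_{z_j}(x),j,j^2)$ if $x\in J_j$ for some $j$ of that parity, and zero otherwise. Consider the affine function $\chi_j=\sigma-2j\tau+j^2$ in the variables of the parity of $j$. At $\Omega(x)$ it equals $0$ if $x\in J_j$, and it is at least $1$ otherwise.

{\it Step 3: switching a pencil off.} Fix $p$ and $j$. Let $A(x,w,t)$ be a normalized pencil for the epigraph of $F_{z_j}$, in the variables of the parity of $j$. Its coefficient of $t$ is nonzero and positive semidefinite. Each function $t-T_y(x)$ is nonnegative on this epigraph, so it has the form \eqref{eq:dual} on the whole space. After replacing $A$ by a direct sum of copies of itself, we can write it as $v^TAv$ for a vector $v$. The set
\[
\mathcal V=\{(y,v):\ y\in K_j,\ \ v^TAv\equiv t-T_y(x)\}
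\]
thus projects onto $K_j$. It is compact, because $A$ is positive definite somewhere.

Let $X$ be the closure of $\{(x,\Omega(x),p(x)):x\in K\setminus J_j\}$. It is compact, and $\chi_j\ge1$ on $X$. Let $(y,v)\in\mathcal V$. Strict convexity gives $v^TAv>0$ on $X$. Choose $\eps>0$ with $v^T(A-\eps\chi_jI)v>0$ on $X$. The matrix $|v|^2I-vv^T$ is positive semidefinite with kernel $\re v$. By Finsler's lemma and compactness, for large $\mu$ the matrix
\[
P=\mu(|v|^2I-vv^T)-\eps I
\]
satisfies $A+\chi_jP\succ0$ on $X$. It also satisfies $v^TPv<0$, which is an open condition on $v$. So we can choose finitely many such matrices $P_1,\dots,P_N$ such that every $(y,v)\in\mathcal V$ has $v^TP_\nu v<0$ for some $\nu$. Impose the LMIs
\begin{equation}\label{eq:switch}
\chi_j\ge0,\qquad A+\chi_jP_\nu\succeq0\quad(\nu=1,\dots,N).
\end{equation}
They hold at $(x,\Omega(x),p(x))$ for every $x\in K$. For $x\in J_j$ this is because $\chi_j=0$ and $A\succeq0$, and for other $x$ it follows from the choice of the $P_\nu$. Conversely, \eqref{eq:switch} implies $v^TAv\ge0$ for all $(y,v)\in\mathcal V$. That is, it implies $t\ge T_y(x)$ for all $y\in K_j$.

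Define $F_p\le t$ by \eqref{eq:switch} for all $j$. For $x\in K$, the choice $y=x$ gives $F_p\ge p(x)$, with equality at $\Omega(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $S$ be given by \eqref{eq:S}, and choose $K$ with $S\subseteq K^n$. Apply Lemma~\ref{lem:glue} to the set of all $p_{ri}$, and put
\[
\hS=\Big\{(x,w^{(1)},\dots,w^{(n)}):\ x\in K^n,\ \ \sum_{i=1}^nF_{p_{ri}}(x_i,w^{(i)})\le0,\quad r=1,\dots,m\Big\}.
\]
By Lemma~\ref{lem:sum}, this set is given by an LMI. It has $n(12s-6)$ auxiliary variables. Its projection lies in $S$ because $F_p\ge p$. Every $x\in S$ lifts to it through $w^{(i)}=\Omega(x_i)$.
\end{proof}

\begin{example}
The sets $S_G$ of Section~\ref{sec:low}, with all $d_{ij}\ge2$, need no gluing. For each $i\in\cI$ take $w^{(i)}\in\cQ_1$ with $|x_i|\le w^{(i)}_1$. For each edge, write $2d_{ij}=2a-c$ as in \eqref{eq:ac} and require
\[
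\begin{bmatrix}w^{(i)}_c&w^{(i)}_a\\w^{(i)}_a&x_j\end{bmatrix}\succeq0,\qquad x_j\le1 .
\]
By \eqref{eq:mono}, this implies $x_i^{2d_{ij}}\le x_j$. Every point of $S_G$ lifts through $w^{(i)}=\omega(|x_i|)$. So there are $(3s-2)|\cI|$ auxiliary variables, and all matrices have size $O(\sqrt d)$.
\end{example}

\section{Concluding remarks}

For compact uncoupled sets, the $2d-1$ auxiliary variables per coordinate of \cite{HN08} can be reduced to $O(\sqrt d)$, and the exponent $1/2$ cannot be lowered. The sets in the lower bound split over every partition of the coordinates. So the bound also holds for the sparsity patterns with larger groups in \cite{HN08}, and for sos-concave inequalities in general.

The upper bound has a price. The matrices of \cite{HN08} have explicit small size, while those of Lemmas~\ref{lem:sum} and~\ref{lem:glue} can be very large, and we give no bound on them. We do not know whether $O(n\sqrt d)$ auxiliary variables always suffice with matrices of size polynomial in $m$, $n$ and $d$. We also leave open the factor $\sqrt{\log d}$ between the two bounds, the worst case when $n$ is much smaller than $d^2$, and upper bounds of the same kind for unbounded sets or larger groups of coordinates.

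\end{document}
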